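# Tight Bounds for the Memory of Verifier-Guided Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential generators are often steered toward a reward by a verifier that estimates the reward still to come. Particle filters and backtracking sample correctly in polynomial time despite errors in the verifier, but they store a number of states that is polynomial in the horizon $H$. We determine how many states are needed. If the verifier is accurate within a factor $2\le K\le H$, and the budget $T$ of simulator calls lies between a fixed polynomial in $H$ and $K^H$, the answer is
$$\Theta\left(\frac{\log H}{\log(\log T/\log K)}\right).$$
Polynomial time therefore takes $\Theta(\log H/\log\log H)$ states with a constant-factor verifier and $\Theta(\log H)$ states with a polynomial-factor verifier. The upper bound is attained by an exact sampler. The lower bound holds for every sampler that runs a simulator forward from saved states, even if constant error is allowed.

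## 1 Introduction

Many inference tasks ask for a sample of the final state of a Markov chain, reweighted by a reward. Examples include rare-event simulation and the steering of generative models and agents. Usually a *verifier* is available, which estimates the expected reward from each intermediate state. Following the verifier one step at a time can fail, because its errors multiply over the horizon $H$.

Two remedies have polynomial guarantees. Backtracking [12, 13] keeps the up to $H$ ancestors of its current state. Particle methods [1, 3, 14] keep a population whose size is polynomial in $H$ and in the error of the verifier. Their running time is well understood, since nearly $H^2$ queries are necessary [4]. Their memory is not, although memory is the limiting resource when a state is a snapshot of a program or an environment.

Jun and Bouchard-Côté [7] save memory by replaying random seeds. Paige et al. [11] cap the number of live particles while keeping an unbiased estimator, without a polynomial bound on its error under the cap. Golowich et al. [3] observe that their filters maintain $\mathrm{poly}(H)$ particles even with a constant-factor verifier. They prove that *myopic* filters, which use no lookahead, need $\Omega(\log H/\log\log H)$ particles, and they leave the gap open.

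We settle the number of stored states for general samplers, which may advance their states in any order and look ahead freely. For a verifier with error factor $K$ and a budget of $T$ simulator calls, this number is $\Theta(\log H/\log D)$, where $D=\log T/\log K$. We also find the optimal time for each fixed number of states. The main cases are as follows.

| Verifier error | Simulator calls | Stored states |
|---|---|---|
| constant | polynomial in $H$ | $\Theta(\log H/\log\log H)$ |
| $H^{\Theta(1)}$ | polynomial in $H$ | $\Theta(\log H)$ |
| constant | $\exp(\Theta(H^{1/k}))$ | any fixed $k$ |

Our samplers use lookahead, so they do not close the gap of [3] within the myopic class. Our lower bound concerns simulators that cannot be rewound or replayed, so that an earlier state is available only if it was saved.

Recursions that keep logarithmically many intermediate states are classical in reversible computation [2] and automatic differentiation [5], and nested particle methods appear in [10]. Lee and Shen [8] use a halving recursion for parallel tempering that pays a bottleneck factor once per level. Logarithmic lower bounds by induction over nested intervals appear in [8, 9]. Our proofs share these patterns. The new ingredients are a recursion whose cost per level does not contain the factor $K$, and a family of hard instances built from nested random walks.

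## 2 Preliminaries

Let $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H$ be disjoint finite sets, and let $P$ be a Markov kernel from each layer to the next. States in $\mathcal X_H$ are *terminal*. A verifier is a nonnegative function $v$ on the states. On terminal states it equals the reward. The true value of $x\in\mathcal X_t$ is
$$V(x)=\mathbb E[v(X_H)\mid X_t=x].$$
We assume $V(x_0)>0$. The target distribution is
$$\pi(y)=\frac{P^H(x_0,y)\,v(y)}{V(x_0)},\qquad y\in\mathcal X_H.$$

**Accuracy of the verifier.** An instance is *$K$-accurate* if
$$V(x)\le v(x)\le KV(x)\ \text{ for all }x,\qquad v(y)\le Kv(x)\ \text{ whenever }P(x,y)>0. \tag{1}$$
This is a normalized form of the uniform assumptions in [3, 12]. Suppose a verifier is within a factor $C_\infty$ of $V$ on either side, and $V$ grows by at most a factor $C_{\rm act}$ in one step. Multiplying its nonterminal values by $C_\infty$ gives (1) with $K=C_\infty^2C_{\rm act}$.

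**Samplers with $k$ slots.** A sampler knows $H$ and $K$ and has $k$ slots, each initially holding $x_0$. It may

- reset a slot to $x_0$;
- copy one slot to another;
- make a *call*, which replaces a nonterminal state $x$ in a slot by a fresh draw from $P(x,\cdot)$.

It sees the layer and the verifier value of each state it holds. Side computation and coin flips are unrestricted. Its output is the content of a slot. We say it *uses $T$ calls* if its expected number of calls is at most $T$ on every $K$-accurate instance of horizon $H$. It is *exact* if its output law is always $\pi$. It has *error $1/4$* if this law is always within total variation distance $1/4$ of $\pi$.

**Basic notation.** Logarithms are natural unless a base is shown. For a kernel $Q$, we write $Qf(x)=\sum_yQ(x,y)f(y)$. Repeated runs of a procedure use fresh randomness. By Wald's identity, their expected total cost is the expected number of runs times the expected cost of one run.

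**Tool for raising success probabilities.** We use the linear Bernoulli factory of Huber.

**Theorem 1** ([6], with $\varepsilon=1/2$). *Let $a>1$ be known. Given independent flips of a coin with unknown bias $p\le 1/(2a)$, one can generate a flip with bias $ap$ using at most $19a$ flips in expectation.*

Suppose a procedure started from a stored state returns $y$ with probability $\mu(y)$ and otherwise fails. Let $p=\sum_y\mu(y)\le 1/(2a)$. Apply Theorem 1 to the indicator of success, and on heads repeat the procedure until it succeeds. This returns $y$ with probability $a\mu(y)$. The expected number of runs is at most $19a+a=20a$, and one extra slot keeps the starting state. We call this *boosting by $a$*.

## 3 Upper Bound on the Number of Stored States

This section proves the following bound.

**Theorem 2.** *Let $2\le K\le H$, and let $b$ be an integer with*
$$\max\{1089,\ \lceil\log H/\log K\rceil\}\le b\le H.$$
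*There is an exact sampler with at most $21\log H/\log b$ slots that uses $H^{86}K^{6b}$ calls.*

For comparison, the particle filter guarantee of [3] under the same assumptions takes $H\cdot\mathrm{poly}(K)$ particles, up to logarithms. We have not optimized the constants in Theorem 2.

We begin with a plain recursion, which turns out to be optimal when $k$ and $K$ are fixed.

**Lemma 1.** *If $b\ge2$ and $b^k\ge H$, there is an exact sampler with $k$ slots that uses $K(20b(2K)^b)^k$ calls.*

*Proof.* Append idle steps so that $H=b^k$, and put $M=2K$. For $0\le j<k$ we build a procedure with $j+1$ slots. Started from $x$ in a layer divisible by $b^j$, it returns $y$ with probability
$$P^{b^j}(x,y)\frac{v(y)}{Mv(x)}.$$

For $j=0$, make one call and accept with probability $v(y)/(Mv(x))$. Given procedure $j$, run it $b$ times in succession, each time from the previous output, and fail if any run fails. This returns $y$ with probability $P^{b^{j+1}}(x,y)v(y)/(M^bv(x))$. By (1), the total success probability is at most $K/M^b$. Boosting by $M^{b-1}$ therefore gives procedure $j+1$, and it multiplies the worst-case expected cost by at most $20bM^{b-1}$.

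Finally, run procedure $k-1$ for $b$ successive times from $x_0$, and restart on failure. Restarting needs no extra slot. An attempt returns $y$ with probability proportional to $\pi(y)$, and it succeeds with probability at least $1/(KM^b)$. Multiplying these costs proves the bound. ∎

With $b=2$, Lemma 1 costs $K^{O(\log H)}$, which is quasi-polynomial when $K$ is polynomial. The loss comes from reserving a factor $K$ at every step of every level.

To avoid this loss, we reserve only a small factor per step. Where more is needed, the sampler inserts artificial steps that raise the verifier without changing the state. A potential function will show that merging steps gains more than these insertions lose.

For the rest of this section, let
$$\lambda=\lceil\log H/\log K\rceil,\qquad \rho=1+1/\lambda.$$
Then $\rho\le2$, $\ 2\le\rho^\lambda\le e$, and $K^\lambda\le H^2$.

**Skeletons.** A *skeleton* consists of the following objects.

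1. A finite set $\Omega$ of *interior points*. Each is a nonterminal state together with some counters. One point, the root, has state $x_0$.
2. A Markov kernel $\Pi$ on $\Omega\cup\mathcal X_H$ for which terminal states are absorbing. Absorption takes a bounded number of steps, and from the root the absorbing state has law $\pi$.
3. A function $g$ with $g\ge1$ on $\Omega$ and $g=1/100$ on $\mathcal X_H$.
4. A procedure, called a *trial*, which starts with $x\in\Omega$ in a slot and replaces it by $y$ with probability
$$\Pi(x,y)\frac{g(y)}{\rho^2g(x)}. \tag{2}$$
Otherwise it fails, and the content of the slot may be lost.

The function $g$ plays the role of the error $v/V$. Only the trial is ever executed, so the sampler need not know $\Pi$ or $g$. The *width* of a skeleton is the number of slots its trial uses. We write $c(x)$ for the expected number of calls in a trial from $x$.

Let $(Y_t)$ be the $\Pi$-chain. We track a potential and a cost:
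$$\Phi=\max_{x\in\Omega}\mathbb E_x\!\!\sum_{t\ge1:\,Y_t\in\Omega}\!\! g(Y_t)^\lambda,\qquad
\Gamma=\max_{x\in\Omega}\mathbb E_x\!\!\sum_{t\ge0:\,Y_t\in\Omega}\!\! g(Y_t)c(Y_t).$$

**Lemma 2.** *Under the hypotheses of Theorem 2, there is a skeleton of width $1$ with $\Phi\le H^8$ and $\Gamma\le H^8$.*

*Proof.* Let $h=\lceil\log K/\log\rho\rceil$. The interior points are the pairs $(x,i)$ with $x$ nonterminal, $v(x)>0$ and $0\le i\le h$. The root is $(x_0,0)$, and
$$g(x,i)=\rho^i\,v(x)/V(x).$$
Here and below, $(y,0)$ means $y$ when $y$ is terminal.

For $i<h$, the kernel moves from $(x,i)$ to $(x,i+1)$. The trial makes this move with probability $1/\rho$.

From $(x,h)$, the kernel moves to $(y,0)$ with probability $P(x,y)V(y)/V(x)$. The trial draws $y$ by one call and accepts it with probability $v(y)/(\rho^{h+2}v(x))$, divided by $100$ if $y$ is terminal. This probability is at most $1$ by (1). In both cases (2) holds. The factors $V(y)/V(x)$ telescope, so the absorbing state has law $\pi$.

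Since $h\le2\log_2H+1\le H-1$, a path has at most $H^2$ interior points. Also $g\le\rho K^2\le K^3$, so $g\le g^\lambda\le H^6$ on $\Omega$. Finally, $c\le1$. ∎

Next we merge steps. Fix a skeleton, and let $Q=\frac1b\sum_{\ell=1}^b\Pi^\ell$.

> **Algorithm 1: Long trial from $x$**
>
> 1. Draw $\ell$ uniformly from $\{1,\dots,b\}$.
> 2. Run successive trials until $\ell$ have been made or a terminal state is reached. Fail if any trial fails.
> 3. If $s$ trials were made, return the result with probability $\rho^{-2(b-s)}$, and otherwise fail.

**Lemma 3.** *A long trial uses no more slots than a trial, and it returns $y$ with probability $Q(x,y)g(y)/(\rho^{2b}g(x))$. Let $\bar c(x)$ be its expected number of calls, and let $(\bar Y_t)$ be the $Q$-chain. For every $x\in\Omega$,*
$$\mathbb E_x\!\!\sum_{t\ge1:\,\bar Y_t\in\Omega}\!\!g(\bar Y_t)^\lambda\le\frac{e\Phi}b,\qquad
\mathbb E_x\!\!\sum_{t\ge0:\,\bar Y_t\in\Omega}\!\!g(\bar Y_t)\bar c(\bar Y_t)\le\Gamma. \tag{3}$$

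*Proof.* The trials run in place, and their probabilities (2) telescope to the stated law.

The $Q$-chain is the $\Pi$-chain observed at the times of an independent renewal process with increments uniform on $\{1,\dots,b\}$. Let $\omega_t$ be the probability of a renewal at time $t$. For $1\le t\le b$, we have $\omega_t=b^{-1}(1+1/b)^{t-1}\le e/b$. Each later $\omega_t$ is the average of the preceding $b$ values. Hence $\omega_t\le e/b$ for all $t\ge1$, which proves the first inequality.

Given $\ell>t$, trial number $t+1$ starts at $y\in\Omega$ with probability at most $\Pi^t(x,y)g(y)/g(x)$. Thus
$$g(x)\bar c(x)\le\mathbb E_x\sum_{t<\ell:\,Y_t\in\Omega}g(Y_t)c(Y_t).$$
Summing over the renewal intervals proves the second inequality. ∎

A long trial has the factor $\rho^{2b}$ where (2) requires $\rho^2$. Boosting cannot always remove the difference, because the boosted probability might exceed $1$. The next lemma chooses at random between boosting and raising the verifier. It is exact for every value of the unknown success probability.

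**Lemma 4.** *Let $a\ge1$. With $n=\lceil3\lambda^2\rho^2a\rceil$ flips of a coin of any unknown bias $p$, one can output*

- UP *with probability $m/\rho$,*
- GO *with probability $(1-m)ap$,*
- FAIL *otherwise,*

*where $m=m(a,p)$ satisfies $0\le m\le\min\{1,(\rho^2ap)^{2\lambda}\}$.*

*Proof.* Put $\tau=3\lambda^2+2\lambda$. Let $\nu(s)$ equal $1$ for $s\le\tau$, equal $0$ for $s\ge\tau+\lambda$, and be linear in between. Let $S$ be the number of heads, and let $S'$ be the number of heads among the first $n-1$ flips. Given the flips, output GO and UP with respective probabilities
$$\frac{aS}{n}\,\nu(S-1)\qquad\text{and}\qquad\frac{1-\nu(S')}{\rho}.$$

If $\nu(S-1)>0$, then $S\le\tau+\lambda=3\lambda^2\rho$, so $aS/n\le1/\rho$. Also $\nu(S')\ge\nu(S)$. The two probabilities therefore sum to at most
$$\frac{\nu(S-1)+1-\nu(S)}{\rho}\le\frac{1+1/\lambda}{\rho}=1,$$
and the rule is well defined.

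Set $m=1-\mathbb E\,\nu(S')$. By symmetry among the flips, $\mathbb E[S\,\nu(S-1)]=np\,\mathbb E\,\nu(S')$. This gives the stated output probabilities.

It remains to bound $m\le\Pr(S'>\tau)$. The product $S'(S'-1)\cdots(S'-2\lambda+1)$ is nonnegative and has mean at most $((n-1)p)^{2\lambda}$. When $S'>\tau$, it exceeds $(3\lambda^2)^{2\lambda}$. Since $n-1\le3\lambda^2\rho^2a$, Markov's inequality gives $m\le(\rho^2ap)^{2\lambda}$. ∎

We now build the next skeleton. Its interior points are the pairs $(x,i)$ with $x\in\Omega$ and $0\le i\le2b-2$. Its root is the old root paired with $0$. Put
$$g'(x,i)=\rho^ig(x),\qquad a_i=\rho^{2b-2-i}.$$

> **Algorithm 2: Trial of the next skeleton from $(x,i)$**
>
> 1. If $i=2b-2$, run one long trial from $x$. Return $(y,0)$ if it returns $y$, and otherwise fail.
> 2. If $i<2b-2$, keep $x$ in its slot and apply Lemma 4 with $a=a_i$. Each flip is the success indicator of a long trial from a copy of $x$.
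>    - On UP, return $(x,i+1)$.
>    - On GO, repeat long trials from copies of $x$ until one returns some $y$. Return $(y,0)$.
>    - On FAIL, fail.

**Lemma 5.** *Algorithm 2 is the trial of a skeleton whose width is larger by one, and whose potential and cost satisfy*
$$\Phi'\le\frac{33}{b}\Phi+0.11,\qquad \Gamma'\le10\,b\lambda^2e^{2b/\lambda}\,\Gamma.$$

*Proof.* Let $Z(x)=Qg(x)/g(x)$. A long trial from $x$ succeeds with probability $p(x)=Z(x)/\rho^{2b}$. Define $m_i(x)=m(a_i,p(x))$ for $i<2b-2$, and $m_{2b-2}(x)=0$. By Lemma 4,
$$m_i(x)\le\min\{1,(Z(x)/\rho^i)^{2\lambda}\}. \tag{4}$$

Let $\Pi'$ move from $(x,i)$ to $(x,i+1)$ with probability $m_i(x)$, and to $(y,0)$ with probability $(1-m_i(x))Q(x,y)$. This is the $Q$-chain with a bounded number of upward moves inserted before each step. Its absorbing state therefore has the required law.

Algorithm 2 returns $(x,i+1)$ with probability $m_i(x)/\rho$. It returns $(y,0)$ with probability
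$$(1-m_i(x))\,a_i\,Q(x,y)\frac{g(y)}{\rho^{2b}g(x)}=(1-m_i(x))\,Q(x,y)\frac{g(y)}{\rho^2g'(x,i)}.$$
Both agree with (2). The only additional slot is the one that keeps $x$.

*The potential.* Consider one visit of the $Q$-chain to $x\in\Omega$, possibly its starting point. During this visit, the $\Pi'$-chain moves into $(x,i+1)$ with probability at most $m_i(x)$. Put $z_i=(\rho^i/Z(x))^\lambda$. By (4), the upward moves contribute at most
$$\sum_i m_i(x)\big(\rho^{i+1}g(x)\big)^\lambda\le\rho^\lambda\,(Qg(x))^\lambda\sum_i\min\{z_i,1/z_i\}.$$
The $z_i$ form a geometric sequence with ratio $\rho^\lambda\ge2$, so the last sum is at most $4$. By Jensen's inequality and $4e<11$, the contribution is at most $11\,Q(g^\lambda)(x)$.

Now sum $Q(g^\lambda)$ over the interior points of the $Q$-chain. In expectation this equals the sum of $g^\lambda$ over all points after the start, with the terminal state counted once. By (3), that is at most $e\Phi/b+1/100$. The points $(y,0)$ themselves contribute at most $e\Phi/b$. Hence
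$$\Phi'\le\frac{e\Phi}b+11\left(\frac{e\Phi}b+\frac1{100}\right)\le\frac{33}b\Phi+0.11.$$

*The cost.* For $i<2b-2$, GO has probability at most $a_ip(x)$, and it is followed by $1/p(x)$ long trials on average. So for every $i$, the expected number of long trials is at most
$$\lceil3\lambda^2\rho^2a_i\rceil+a_i\le5\lambda^2\rho^2a_i.$$
It follows that $g'(x,i)c'(x,i)\le5\lambda^2\rho^{2b}g(x)\bar c(x)$. Each visit of the $Q$-chain accounts for fewer than $2b$ points of the new chain. The bound on $\Gamma'$ follows from (3) and $\rho^{2b}\le e^{2b/\lambda}$. ∎

Once the potential is small, the remaining interior steps can be boosted directly.

> **Algorithm 3: Sampling from a skeleton with $\Phi\le1/4$**
>
> 1. Set $x$ to the root.
> 2. Flip a fair coin.
>    - On heads, run one trial from $x$. If it returns a terminal state, output that state. Otherwise go to line 1.
>    - On tails, run the trial from $x$ boosted by $2\rho^2$, counting terminal results as failures. If this returns $y$, set $x=y$ and repeat line 2. Otherwise go to line 1.

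**Lemma 6.** *If $\Phi\le1/4$, Algorithm 3 is an exact sampler. It needs one slot more than the width and makes at most $128000\,\Gamma$ calls in expectation.*

*Proof.* Since $g\ge1$ on $\Omega$, a trial returns an interior point with probability at most $\Phi/\rho^2\le1/(4\rho^2)$. So the boosting is valid.

One execution of line 2 moves to $y\in\Omega$ with probability $\Pi(x,y)g(y)/g(x)$. It outputs a terminal state $y$ with probability $\Pi(x,y)/(200\rho^2g(x))$. Let $g_0$ be the value of $g$ at the root. Multiplying along paths, an attempt begun in line 1 outputs $y$ with probability $\pi(y)/(200\rho^2g_0)$. The output therefore has law $\pi$, and the expected number of attempts is at most $800g_0$.

An attempt visits $y\in\Omega$ on average $\sum_t\Pi^t(\mathrm{root},y)g(y)/g_0$ times. Each visit takes at most $40\rho^2\le160$ trials in expectation. So an attempt makes at most $160\,\Gamma/g_0$ calls in expectation. ∎

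*Proof of Theorem 2.* Start with the skeleton of Lemma 2, and apply Lemma 5 a total of
$$J=\lceil18\log H/\log b\rceil\le19\log H/\log b$$
times. Since $33/b\le b^{-1/2}\le1/33$, the final potential satisfies
$$\Phi\le b^{-J/2}H^8+\frac{0.11}{1-1/33}\le\frac1H+0.12\le\frac14.$$
We have $10b\lambda^2\le b^4$ and $1/\lambda\le\log K/\log H$. Hence the final cost satisfies
$$\Gamma\le H^8\,b^{4J}e^{2bJ/\lambda}\le H^{84}K^{38b/\log b}\le H^{84}K^{6b}.$$
Lemma 6 gives an exact sampler with $J+2\le21\log H/\log b$ slots. Since $H^2\ge128000$, it uses $H^{86}K^{6b}$ calls. ∎

The sampler makes little use of the unrestricted side computation. It keeps a constant number of counters per level and flips coins of known bias. The bound on $\Gamma$ is unchanged if every trial of Lemma 2 is charged one unit, so the total number of operations is also $H^{O(1)}K^{6b}$.

## 4 Lower Bound on the Number of Stored States

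This section shows that Theorem 2 is tight. Throughout, $c_0$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $2\le K\le H$, $T\ge H^{c_0}$ and $D=\log T/\log K$. If a sampler with $k$ slots uses $T$ calls and has error $1/4$, then*
$$k\ge\frac{\log H}{7\log D}.$$

The hard instance consists of nested blocks. Each block has a random sign, which is hidden until the block ends. A block ends only when the signs of its children add up to a large positive number. This sum drifts upward under the target and downward under the simulator.

To reject a child with a bad sign, the sampler must keep a slot inside the parent but outside that child. So at each level of nesting, it must either spend a slot or wait for an unlikely event.

**Construction.** Fix integers $d,A\ge1$ and a real number $R>1$. Put $\theta=(R-1)/(R+1)$. A *random sign* $\xi$ equals $+1$ with probability $1/(1+R)$ and $-1$ otherwise. Thus $\mathbb ER^\xi=1$. Reweighting this law by $R^\xi$ gives the *tilted* law, under which the mean is $\theta$.

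A block of height $j$ runs as follows.

1. One step *opens* the block and draws an independent random sign for it.
2. If $j\ge1$, blocks of height $j-1$, called its children, run one after another until their signs sum to $A$.
3. One step *closes* the block and reveals its sign.

The chain runs a single block of height $d$, whose sign is set to $0$, and then idles. It is cut off after $H$ steps. A state is the full history so far. Its *visible history* omits the signs of the blocks that are still open. Define
$$u(x)=R^{\text{sum of the signs of the blocks closed in }x},\qquad
v(x)=\begin{cases}u(x)&\text{if $x$ is terminal},\\ R^du(x)&\text{otherwise}.\end{cases}$$
A state is *complete* if the outer block has closed. The arguments below hold even if the sampler knows the construction and sees the visible history of every state it holds.

**Lemma 7.** *The instance is $R^{2d}$-accurate. If $8(1+A/\theta)^d\le H$, a sample from $\pi$ is complete with probability at least $3/4$.*

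*Proof.* Run the chain from a nonterminal state $x$. Given the visible history at time $H$, the signs drawn after $x$ that are still hidden are independent random signs. Multiplying $u(X_H)$ by $R^\xi$ for each of them therefore leaves its expectation unchanged. After this multiplication, every sign drawn after $x$ contributes its likelihood ratio. Hence
$$V(x)=u(x)\,\widetilde{\mathbb E}_x\big[R^{\Sigma}\big].$$
Here new signs follow the tilted law, and $\Sigma$ is the sum of the signs of the blocks that are open at $x$ and close by time $H$. Since $|\Sigma|\le d$, we get $V\le v\le R^{2d}V$. One step multiplies $v$ by at most $R$, so (1) holds with $K=R^{2d}$.

The same change of measure shows that under $\pi$, the visible history has the law that it has when all signs are tilted. Run the tilted chain without the cutoff, and let $L_j$ be the expected length of a block of height $j$. Then $L_0=2$. For $j\ge1$, the expected number of children is $A/\theta$, so Wald's identity gives $L_j=2+(A/\theta)L_{j-1}$. Thus $L_d\le2(1+A/\theta)^d\le H/4$, and Markov's inequality finishes the proof. ∎

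Next we describe an execution of a sampler on this instance. It generates a tree: every call creates a new node below the node from which it was made, and each slot points to a node.

Each call that opens a block creates a new *occurrence* of that block. A node is *inside* an occurrence if it is the opening node, or a descendant of it at which the block is still open. An occurrence *finishes* at the first call that closes it. Its sign has no effect on what the sampler sees before that call, so we may regard the sign as drawn at that call.

The *rank* of a finished occurrence is the largest number of slots that were inside it at one time before it finished. Let $N(j,r)$ be the expected number of finished occurrences of height $j$ and rank at most $r$.

**Lemma 8.** *For $1\le j\le d$ and $r\ge1$,*
$$N(j,r)\le N(j-1,r-1)+R^{-A}N(j-1,r).$$

*Proof.* Let $I$ be an occurrence of height $j$. Call a child occurrence $I'$ of $I$ *exclusive* if, at some time before $I'$ finishes, there are slots inside $I$ and all of them are inside $I'$.

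After $I$ has been created, a slot can come to be inside $I$ only through a copy or a call from a slot already inside $I$. So from that time on, every slot inside $I$ points to the opening node of $I'$ or to one of its descendants.

Suppose $I$ finishes with rank at most $r$, by a call from a node $z$. Let $I_1,\dots,I_n$ be its children along the path to $z$. They finish in this order, before $I$ does. Their ranks are at most $r$, and their signs sum to $A$. There are two cases.

*Case 1: some $I_i$ has rank at most $r-1$.* Each child has only one parent. So the expected number of such occurrences $I$ is at most $N(j-1,r-1)$.

*Case 2: every $I_i$ has rank $r$.* Then every $I_i$ is exclusive. Conversely, the opening node of any exclusive child that finishes before $I$ lies on the path to $z$, so that child is one of the $I_i$. Thus the list of exclusive children of $I$, in order of finishing, begins with $I_1,\dots,I_n$. In particular, both of the following events occur:

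- $E_I$: this list is nonempty, and its first member has rank at most $r$;
- $F_I$: some partial sum of the signs along this list equals $A$.

We bound the probability of these events for an arbitrary occurrence $I$ of height $j$. Whether a call finishes an exclusive child of $I$ is determined before the sign is drawn, and so is the rank of that child. Let $S_t$ be the sum of the signs of the exclusive children of $I$ that have finished by call $t$. Since $\mathbb ER^\xi=1$, the process $R^{S_t}$ is a nonnegative martingale. It equals $1$ just before the first of these signs is drawn, and $E_I$ is determined by then. The maximal inequality for nonnegative martingales gives
$$\Pr(E_I\cap F_I)\le R^{-A}\Pr(E_I).$$

Sum over the occurrences $I$, indexed by order of creation. Each $I$ for which $E_I$ holds has its own finished child of rank at most $r$. So Case 2 contributes at most $R^{-A}N(j-1,r)$. ∎

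**Lemma 9.** *A sampler with $k$ slots that makes at most $T$ calls in expectation outputs a complete state with probability at most $T\,2^dR^{-A(d-k+1)}$.*

*Proof.* Every rank is at least $1$, so $N(j,0)=0$. Each call finishes at most one occurrence, so $N(0,r)\le T$. Induction on $j$ with Lemma 8 gives
$$N(j,r)\le T\,2^jR^{-A(j-r+1)}.$$
A complete output requires a finished occurrence of height $d$, and every rank is at most $k$. So its probability is at most $N(d,k)$. ∎

*Proof of Theorem 3.* We have $D\ge c_0\log H/\log K\ge c_0$. The claim is immediate if $k\ge\log H$, so assume $k<\log H$. Choose
$$d=2k,\qquad R=K^{1/(2d)},\qquad A=\lceil8D\rceil.$$
The instance is $K$-accurate by Lemma 7. By Lemma 9, the output is complete with probability at most
$$T\,4^kR^{-Ak}=T\,4^kK^{-A/4}\le H^2/T<1/2.$$
The sampler has error $1/4$, so $\pi$ gives the complete states probability less than $3/4$. Lemma 7 then forces $H<8(1+A/\theta)^{2k}$. Moreover,
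$$\frac1\theta=1+\frac2{R-1}\le1+\frac2{\log R}=1+\frac{8k}{\log K}\le D.$$
Hence $H<8(1+9D^2)^{2k}\le D^{7k}$. ∎

Combining the two sections gives the tradeoff.

**Theorem 4.** *The following statements hold both for exact samplers and for samplers with error $1/4$.*

1. *Let $2\le K\le H$ and $H^{c_0}\le T\le K^H$, and put $D=\log T/\log K$. The least number of slots with which $T$ calls suffice lies between*
$$\frac{\log H}{7\log D}\qquad\text{and}\qquad\frac{42\log H}{\log D}.$$
2. *For fixed $k\ge1$ and $K\ge2$, the optimal number of calls with $k$ slots is $\exp(\Theta(H^{1/k}))$ as $H\to\infty$.*

*Proof.* In part 1, the lower bound is Theorem 3. For the upper bound, take $b=\lfloor D/12\rfloor$. Since $c_0\log H/\log K\le D\le H$, this choice satisfies the hypotheses of Theorem 2, and $b\ge\sqrt D$. Both $H^{86}$ and $K^{6b}$ are at most $\sqrt T$, so Theorem 2 gives the claim.

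In part 2, the upper bound is Lemma 1 with $b=\lceil H^{1/k}\rceil$. For the lower bound, take
$$d=k,\qquad R=K^{1/(2k)},\qquad A=\big\lfloor\theta\big((H/8)^{1/k}-1\big)\big\rfloor.$$
By Lemma 7, the output must be complete with probability at least $1/2$. Lemma 9 then gives $T\ge2^{-k-1}R^A=\exp(\Omega(H^{1/k}))$. ∎

The first two rows of the table in Section 1 are part 1 with $T$ a sufficiently large fixed power of $H$. If $K$ is a polynomial larger than $H$, pad the horizon to $\lceil K\rceil$ for the upper bound, and use $H$-accurate instances for the lower bound.

## 5 Conclusion and Future Directions

We have determined, up to a constant factor, how many states a verifier-guided sampler must store, for time budgets from polynomial to exponential. Logarithmically many states suffice for exact sampling in polynomial time, even when the verifier errs by a polynomial factor. For a fixed number of states, each additional one changes the optimal running time superpolynomially.

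Three questions remain. First, the polynomial in Theorem 2 has high degree, and our results do not locate the tradeoff near the quadratic query bound of [4]. Second, the potential in Section 3 relies on a uniform bound on $v/V$, while the guarantees in [3, 12] also cover errors that are small only on average. Third, our sampler tests the future of a state before it moves on, so determining the optimal number of particles for myopic filters will need a different argument.
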